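# When Do Data Bound an Unbounded Causal Mean? A Graphical Trichotomy and a Zero–One Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on a confounded causal mean usually need a bounded outcome or a sensitivity parameter. We determine when neither is needed. The setting is an arbitrary causal diagram with hidden variables, finite-valued treatments and covariates, and a real-valued outcome. Two vertex sets, both computable in polynomial time, divide all queries into three classes. In the first, every positive observational law gives finite bounds. In the third, the identified set is the whole real line whenever the mechanisms have idiosyncratic noise, whatever instruments are added. In the middle class the data decide: some laws leave the mean unrestricted, while others, possibly after imperfect instruments are added, reveal an upper bound on the strength of hidden confounding. For controlled direct effects no instrument is needed. We also prove a zero–one law for every diagram and every distribution. Either the interventional-to-observational likelihood ratio is bounded over all nearby models, or every honest confidence interval for the causal mean has infinite expected length.

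## 1 Introduction

Partial identification asks which values of $\mathbb E[Y\mid \mathrm{do}(A=a),X=x]$ are compatible with the observed distribution. Jung and Kang (2026) set a demanding goal: finite bounds for an unbounded outcome, without sensitivity parameters or auxiliary variables. They prove that the $f$-divergence $D_f(P_{a,x}\|Q_{a,x})$ of the observational law from the interventional law is at most $B_f(e)$, where $e$ is the propensity score and

$$B_f(e)\triangleq e f(1/e)+(1-e)f(0).$$

This inequality limits how much mass an intervention can remove from a set. It does not limit how far that mass can move. Indeed, the conjugate $g^*$ in their dual program is infinite beyond $f(0)$, so their upper endpoint is $+\infty$ whenever the outcome is unbounded above. No method can avoid this in their diagram, because the bounds of Manski (1990) are sharp there.

The goal therefore depends on the diagram, which raises three questions.

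- **(Q-1) Guaranteed bounds.** In which diagrams does every positive law give finite bounds?
- **(Q-2) Data-dependent bounds.** In the remaining diagrams, can favorable data or instruments give finite bounds?
- **(Q-3) Choice of divergence.** Which measure of discrepancy governs the answer?

We make three contributions.

(i) We give necessary and sufficient graphical conditions for guaranteed bounds, and for data-dependent bounds when instruments may be added (Thm. 1). Neither condition coincides with identifiability.

(ii) We give an explicit functional of the data that bounds the likelihood ratio from above for unidentified effects (Thm. 2). It bounds the divergence in the opposite direction, through the same function $B_f$.

(iii) We show that bounds that are stable under perturbations of the data exist only when this likelihood ratio is bounded (Thm. 3).

### 1.1 Related Work

**Bounded or discrete outcomes.** Sharp bounds in discrete models are values of linear or polynomial programs (Balke and Pearl, 1997; Zhang et al., 2022; Duarte et al., 2024). Bellot (2026) characterizes when one linear program suffices, for components with at most two hidden causes. These works fix the support of the outcome.

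**Unbounded outcomes.** Sensitivity models assume a bound on a likelihood ratio or a divergence (Tan, 2006; Jin et al., 2022; Dorn and Guo, 2023). Lee (2009) and Breunig (2026) avoid a sensitivity parameter by restricting the selection mechanism. De Bartolomeis et al. (2023) use a randomized trial to bound the strength of confounding from below. We bound it from above, using the diagram and the observational law.

**Identification.** Our outer closure is the reachable closure of Shpitser et al. (2018). The first part of Thm. 1 rests on the factorization of Tian and Pearl (2002). Prop. 2 adapts the parity constructions of Shpitser and Pearl (2006) and Evans (2021) so that they tolerate perturbations.

**Other tools.** The reduction to finite latent variables in Thm. 3 is due to Rosset et al. (2018); see also Zhang et al. (2022). The square roots in Thm. 2 arise from independent latent sources, as in bilocality inequalities (Branciard et al., 2012). The impossibility of inference follows the pattern of Bahadur and Savage (1956).

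**What is new.** To our knowledge, the inner closure, the trichotomy, the data-dependent class and the zero–one law are new.

## 2 Problem Setup & Preliminaries

Let $G$ be an acyclic directed mixed graph on a vertex set $V$. The outcome $Y\in V$ is real-valued and has no children. Each $v\in V^\circ\triangleq V\setminus\{Y\}$ takes values in a finite set $\mathcal X_v$ with at least two elements. Fix treatments $A\subseteq V^\circ$, a value $a$, and covariates $X\subseteq V^\circ\setminus A$.

For $S\subseteq V$, let $\mathrm{pa}(S)$ be the set of parents of members of $S$. Let $\mathrm{sib}(S)$ be the set of their *siblings*, that is, their neighbors along bidirected edges. A vertex is *randomized* if it has no parents and no siblings.

**Structural models.** A structural causal model (SCM; Pearl, 2000) for $G$ has finitely many independent latent variables. Each is either private to one vertex or shared by a set of pairwise siblings. The equations are

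$$v\leftarrow f_v(\mathrm{pa}(v),U_v),$$

where $U_S$ denotes the latent variables that enter some member of $S$. If $S$ and $S'$ are disjoint and no bidirected edge joins them, then $U_S$ and $U_{S'}$ are independent. We write $S(t)$ for the value of $S$ under an intervention $t$.

An SCM induces the following laws.

- **Observational law:** the law $P$ of $V$, with outcome marginal $P_Y$.
- **Interventional laws:** the law $Q_a$ of $Y(a)$, and its conditional law $Q_{a,x}$ given $X(a)=x$.

A *law of $G$* is the observational law of some SCM for $G$. It is *positive* if $p_{\min}\triangleq\min_d P(V^\circ=d)>0$.

The *kernel* $k_v$ is the law of $v$ given its parents and its shared latent variables. An SCM is *noisy* if all kernels $k_v$, $v\in V^\circ$, are bounded below by a positive constant. Noisy SCMs have positive laws. These laws are dense in total variation (TV) among the laws of $G$, since each variable can be resampled uniformly with a small probability.

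**Assumption 1.** Whenever means are discussed, $\mathbb E_P|Y|<\infty$.

**Definition 1 (Certifiable Law).** A law $P$ of $G$ is *certifiable* if there are $\delta>0$ and $\Gamma<\infty$ with the following property. Every SCM whose observational law $P'$ satisfies $\mathrm{TV}(P,P')<\delta$ has $Q'_a\le\Gamma P'_Y$, as measures.

The constant $\Gamma$ plays the role of a sensitivity parameter, but the data imply it. Its consequences are standard. For convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, write $D_f(Q\|P)\triangleq\int f(dQ/dP)\,dP$.

**Proposition 1 (From a Likelihood Ratio to Causal Bounds).** Suppose $Q_a\le\Gamma P_Y$ and $P(a,x)>0$. Put $\gamma\triangleq\Gamma/P(a,x)$, and let $F^{-1}$ be the quantile function of $P_Y$. Then $D_f(Q_{a,x}\|P_Y)\le B_f(1/\gamma)$, and

$$\gamma\int_0^{1/\gamma}F^{-1}(s)\,ds\;\le\;\mathbb E_{Q_{a,x}}[Y]\;\le\;\gamma\int_{1-1/\gamma}^{1}F^{-1}(s)\,ds .$$

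**Problem Statement.** The *identified set* $\Theta_{a,x}(P)$ consists of the finite values of $\mathbb E_{Q_{a,x}}[Y]$ over all SCMs for $G$ that induce $P$. We write $\Theta_a(P)$ when $X=\emptyset$. We ask when these sets are bounded.

## 3 A Graphical Trichotomy for Causal Bounds

**Definition 2 (Inner and Outer Closures).**

- The *inner closure* $K_{\rm in}$ is the smallest set $K\ni Y$ with $\mathrm{pa}(K)\cap\mathrm{sib}(K)\subseteq K$.
- The *outer closure* $K_{\rm out}$ is the largest set $K\ni Y$ such that, in the induced subgraph $G[K]$, every vertex has both a directed path and a bidirected path to $Y$.

To compute $K_{\rm in}$, start from $\{Y\}$. Repeatedly add a vertex that is a parent of some member and a sibling of some member; the two members may differ.

To compute $K_{\rm out}$, start from $V$. Alternately keep only the ancestors of $Y$ and only the bidirected component of $Y$, each taken in the current induced subgraph.

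Every set produced by the first procedure has the property defining $K_{\rm out}$, so $K_{\rm in}\subseteq K_{\rm out}$.

An *instrument extension* of $G$ gives some vertices $v\in V^\circ$ a new randomized parent whose only child is $v$. This changes neither closure.

**Theorem 1 (Trichotomy).** For any choice of the finite state spaces, exactly one of the following holds.

**(I) $A\cap K_{\rm out}=\emptyset$.** Every positive law is certifiable. With $Z\triangleq\mathrm{pa}(K_{\rm out})\setminus K_{\rm out}$,

$$Q_a\le|\mathcal X_Z|\,p_{\min}^{-|V|}\,P_Y .$$

**(II) $A\cap K_{\rm out}\neq\emptyset$ and $A\cap K_{\rm in}=\emptyset$.** Both behaviors occur:

- (a) Some noisy SCM for $G$ has $\Theta_{a,x}(P)=\mathbb R$ for every $x$.
- (b) Some noisy SCM for an instrument extension of $G$ has a certifiable law and an outcome with support $\mathbb R$.

**(III) $A\cap K_{\rm in}\neq\emptyset$.** Every noisy SCM has $\Theta_{a,x}(P)=\mathbb R$ for every $x$. No law is certifiable.

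Each closure therefore gives a complete criterion.

**Corollary T1.1 (Completeness).**

1. The set $\Theta_{a,x}(P)$ is bounded for every positive law if and only if $A\cap K_{\rm out}=\emptyset$.
2. Some instrument extension of $G$ has a certifiable law if and only if $A\cap K_{\rm in}=\emptyset$.

The inner closure can only grow when vertices or edges are added. So in class III no auxiliary variable helps, unless measuring it removes an edge of $G$. The proof also shows that experiments on variables outside $K_{\rm in}$ do not help.

For controlled direct effects, the second criterion holds without instruments.

**Corollary T1.2 (Controlled Direct Effects).** Suppose every parent of $Y$ is treated or randomized. Then $G$ itself has a certifiable law if and only if no parent of $Y$ is a sibling of $Y$.

Table 1 lists five diagrams. The effect is unidentified in all of them, yet all three classes occur.

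| Directed edges | Bidirected edges | $K_{\rm in}$ | $K_{\rm out}$ | Class |
|---|---|---|---|---|
| $A\to M\to Y$ | $A\leftrightarrow M$ | $\{Y\}$ | $\{Y\}$ | I |
| $W\to A\to Y$ | $W\leftrightarrow A$, $W\leftrightarrow Y$ | $\{Y\}$ | $V$ | II |
| $A\to M\to Y$ | $A\leftrightarrow M$, $A\leftrightarrow Y$ | $\{Y\}$ | $V$ | II |
| $W\to A\to Y$ | $A\leftrightarrow Y$ | $\{A,Y\}$ | $\{A,Y\}$ | III |
| $A\to M\to Y$ | $M\leftrightarrow Y$, $A\leftrightarrow Y$ | $V$ | $V$ | III |

*Table 1: The effect of $A$ on $Y$ in five diagrams.*

### 3.1 Robustness of the Unbounded Case

Part II(a) follows from case (i) of the next result. Case (ii) shows that, for large enough state spaces, the failure survives all small perturbations of the kernels.

**Proposition 2 (Nearly Uniform Mechanisms).** Suppose $A\cap K_{\rm out}\ne\emptyset$. Consider a noisy SCM and label maps $b_v:\mathcal X_v\to\mathbb Z_q$ for $v\in K_{\rm out}\setminus\{Y\}$. Assume one of the following holds for all such $v$ and all inputs of $k_v$:

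(i) $q=2$, and the label $b_v(v)$ is uniform under $k_v$;

(ii) $q=2|K_{\rm out}|$, and the law of the label under $k_v$ has TV distance less than $1/(2q)$ from uniform.

Then $\Theta_{a,x}(P)=\mathbb R$ for every $x$.

## 4 A Data-Driven Bound on the Likelihood Ratio

We now bound $\Gamma$ from the data. The idea is to find a fraction of units whose inputs to the outcome take a given value regardless of the latent variables that affect the outcome. These units behave like a randomized sample hidden in the population.

**Definition 3 (Screen).** A *screen* is a triple $(K,H,I)$ of disjoint vertex sets such that:

1. $Y\in K$, $K\cap A=\emptyset$, and $\mathrm{pa}(K)\subseteq K\cup H\cup I$;
2. no bidirected edge joins $K$ and $H$;
3. every vertex in $I$ is randomized.

Put $Z\triangleq\mathrm{pa}(K)\setminus K$ and $C\triangleq\mathrm{pa}(H)\setminus(H\cup I)$. The set $C$ may meet $K$. For a value $z$ of $Z$, write $z\sim a$ if $z$ agrees with $a$ on $Z\cap A$.

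A screen exists exactly when $A\cap K_{\rm in}=\emptyset$. Indeed, the set $K$ of any screen contains $K_{\rm in}$. Conversely, one may take $K=K_{\rm in}$, $H=Z$ and $I=\emptyset$.

**Theorem 2 (Screen Bound).** Let $(K,H,I)$ be a screen and let $P$ be a positive law of $G$. For each $z\sim a$, choose a value $(i_z,h_z)$ of $(I,H)$ extending $z$, and a measurable partition $(\Lambda_{z,c})_{c\in\mathcal X_C}$ of the state space of $K$. Define

$$\tau_z\triangleq\Big(\sum_{c\in\mathcal X_C}\sqrt{P(H=h_z,\;C=c,\;K\in\Lambda_{z,c}\mid I=i_z)}\Big)^2-\big(|\mathcal X_C|-1\big).$$

If every $\tau_z>0$, then $P$ is certifiable, and every SCM inducing $P$ satisfies

$$Q_a(B)\le\sum_{z\sim a}\frac{P(H=h_z,\,Y\in B\mid I=i_z)}{\tau_z}\le\Gamma P_Y(B),\qquad \Gamma\triangleq\max_{z\sim a}\frac1{\tau_z\,P(I=i_z)} .$$

Each $\tau_z$ depends on finitely many observable probabilities. Since $Y\in K$, the partition may use the outcome itself, and this is how instruments are avoided in Cor. T1.2.

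## 5 A Zero–One Law and Inference for Causal Bounds

The condition of Thm. 2 is sufficient. We next give a condition that is necessary and sufficient, for every diagram and every law.

A *quantizer* $\rho$ divides $\mathbb R$ at finitely many rational points into $L$ intervals, labeled $1,\dots,L$. Let $P^\rho$ be the law of $(V^\circ,\rho(Y))$, and put $N\triangleq L|\mathcal X_{V^\circ}|+3$. Let $\kappa$ be the number of nonempty cliques of the bidirected graph, singletons included.

**Definition 4 (Alarm).** An *alarm* in an SCM is a measurable set of values of $(\mathrm{pa}(Y),U_Y)$ that has probability zero without intervention and positive probability under $\mathrm{do}(a)$.

An alarm lets the outcome mechanism detect the intervention with no false positives.

Consider the SCMs for $G$ with outcome in $\{1,\dots,L\}$ and one latent variable per clique, each with at most $N+1$ states. Let $\mathcal A_\rho$ be the set of observational laws of those that have an alarm. Define

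$$\Delta_\rho(P)\triangleq\inf_{p\in\mathcal A_\rho}\mathrm{TV}(P^\rho,p),$$

with $\Delta_\rho\triangleq1$ if $\mathcal A_\rho$ is empty. There are finitely many choices of structural functions, so $\mathcal A_\rho$ is semialgebraic and $\Delta_\rho$ is computable by quantifier elimination.

**Theorem 3 (Zero–One Law).** Every law $P$ of $G$ satisfies exactly one of the following.

1. $\Delta_\rho(P)>0$ for some $\rho$. Then $P$ is certifiable, and every SCM inducing $P$ satisfies
$$Q_a\le\Big(\frac{\kappa N^2}{\Delta_\rho(P)}\Big)^{\kappa}P_Y .$$
2. $\Delta_\rho(P)=0$ for all $\rho$. Then $P$ is not certifiable. For every $\delta>0$, there is a law $P'$ of $G$ with
$$\mathrm{TV}(P,P')<\delta,\qquad P'_Y\le(1+\delta)P_Y,\qquad\Theta_a(P')=\mathbb R .$$

This answers (Q-3). In the second case, the proof gives nearby SCMs with $Q'_a\not\ll P'_Y$, for which the KL and $\chi^2$ divergences of $Q'_a$ from $P'_Y$ are infinite. So the data bound these divergences on a neighborhood of $P$ only if they also bound the likelihood ratio.

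### 5.1 Honest Confidence Intervals

Even an observational mean has no useful confidence interval without a tail restriction (Bahadur and Savage, 1956). We therefore restrict the *observed* second moment. A confidence interval based on $n$ independent observations is *honest* if it covers $\mathbb E_{Q_a}[Y]$ with probability at least $1-\alpha$ in every SCM with $\mathbb E_P[Y^2]\le\sigma^2$ and a finite causal mean.

**Corollary T3.1 (Inference).**

1. There is a sequence of honest intervals that, at each certifiable law, lies in a fixed bounded set with probability tending to one.
2. Let $P$ be a law of $G$ that is not certifiable, with $\mathbb E_P[Y^2]<\sigma^2$. For every $n$, every honest interval contains each real number with $P$-probability at least $1-\alpha$. Its expected length is therefore infinite.

## 6 Examples

**A covariate that is both a confounder and a collider.** Take $W\to A\to Y$ with $W\leftrightarrow A$ and $W\leftrightarrow Y$, where $W$ is binary. Adjusting for $W$ closes one back-door path and opens another.

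Use the screen $K=\{Y\}$, $H=\{A\}$, $I=\emptyset$. For a Borel set $\Lambda$, Thm. 2 uses

$$\tau=\Big(\sqrt{P(A=a,W=0,Y\in\Lambda)}+\sqrt{P(A=a,W=1,Y\notin\Lambda)}\Big)^2-1 .$$

Let $e\triangleq P(A=a)$ and $P_a\triangleq P(Y\in\cdot\mid A=a)$. If $\tau>0$, then

$$e\le\frac{dQ_a}{dP_a}\le\frac e\tau .$$

The lower inequality is Manski's, and it implies the divergence bound of Jung and Kang. The upper inequality controls the tails. A variable with mean one and range $[e,e/\tau]$ has variance at most $(1-e)(e/\tau-1)$, so Cauchy–Schwarz gives

$$\big|\mathbb E_{Q_a}[Y]-\mathbb E_{P_a}[Y]\big|\le\sqrt{\mathrm{Var}_{P_a}(Y)\,(1-e)\,(e/\tau-1)} .$$

For instance, let $A$ be binary, with $a=1$ and $e=0.8$. Let $P(W=1\mid A=1)=0.5$, $P(W=1\mid A=0)=0.9$, and $Y\mid W,A\sim\mathcal N(2W-1,1)$. Taking $\Lambda=(-\infty,0]$ gives $\tau=1.6\,\Phi(1)-1\approx0.346$, and hence

$$\Theta_1(P)\subseteq[-0.73,\;0.73].$$

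The mean is not identified at this law. If $W$ copies the latent variable it shares with $Y$, the causal mean is the adjusted value $0.16$. If instead $A$ copies the latent variable it shares with $W$, and $(W,Y)$ is drawn given $A$ using their common latent variable, the causal mean is $0$. Both models induce $P$.

**Instruments are sometimes necessary.** Take $A\to M\to Y$ with $A\leftrightarrow M$ and $A\leftrightarrow Y$. This diagram is in class II, but none of its laws is certifiable. Certifiable laws form an open set, so it suffices to show this for a positive $P$.

Choose $m$ with $\sum_{a'}P(M\ne m\mid a')\ge1$. Such an $m$ exists because the sums for any two values total at least two. Couple variables $M(a')\sim P(M\mid a')$ so that the events $\{M(a')\ne m\}$ cover the probability space. Store them in the latent variable of $A\leftrightarrow M$.

In the latent variable of $A\leftrightarrow Y$, store $A^\circ\sim P(A)$ and an independent flag of probability $\eta$. Without the flag, set $A=A^\circ$. With the flag, let $A$ choose some $a'$ with $M(a')\ne m$. Draw $Y$ from $P(Y\mid A^\circ,M)$.

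The resulting law is within $\eta$ of $P$, and $\{\text{flag},\,M=m\}$ is an alarm. By Lemma 1 below, $P$ is not certifiable.

## 7 Conclusion

Whether data can bound an unbounded causal mean is governed by two closures of the outcome. Treatments outside the outer closure have finite bounds under positivity. Treatments in the inner closure require assumptions beyond the diagram. Between the two, the data can supply a sensitivity parameter, and Thm. 3 says exactly when they do.

Several questions remain. Our finite intervals are valid, but we do not claim that their endpoints are sharp, and the constant in Thm. 3 is too large for practical use. We have not characterized graphically which class II queries need instruments, beyond Cor. T1.2 and the construction behind it. Continuous treatments and covariates are outside our setting.

---

# Supplement

## A Proofs

We first record three lemmas.

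**Lemma 1 (Alarms Destroy Bounds).** Suppose an SCM with law $P$ has an alarm $E$.

1. Some SCM with law $P$ has $Q_a\not\ll P_Y$.
2. Suppose also that $\mathbb E|f_Y(\pi,U_Y)|<\infty$ for every parent value $\pi$, and that $E\cap\{X=x\}$ has positive probability under $\mathrm{do}(a)$. Then $\Theta_{a,x}(P)=\mathbb R$.

*Proof.* Redefine $f_Y$ to equal a constant $t$ on $E$. The observational law is unchanged, and $Q_a(\{t\})>0$. Choosing $t$ that is not an atom of $P_Y$ proves the first claim.

For the second, $X(a)$ is unchanged because $Y$ has no children. The conditional mean is $\beta_0+\beta_1t$, where $\beta_1>0$ is the conditional probability of $E$. The constant $\beta_0$ is finite, because off $E$ we have $|Y(a)|\le\sum_\pi|f_Y(\pi,U_Y)|$. ∎

The integrability condition holds in every noisy SCM. If the kernels are at least $\epsilon$, then each $\pi$ has probability at least $\epsilon^{|V|}$ given $U_Y$. Hence $\mathbb E|Y|\ge\epsilon^{|V|}\,\mathbb E|f_Y(\pi,U_Y)|$.

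**Lemma 2 (Hidden Keys).** Let $F\ni Y$ be spanned by a tree of bidirected edges. For $v\in F\setminus\{Y\}$, let $s(v)$ be the neighbor of $v$ on the tree path to $Y$.

Given an SCM, add independent finite latent variables $T_v$, called *keys*, with $T_v$ shared by $v$ and $s(v)$. Replace each $k_v$, $v\in F\setminus\{Y\}$, by a kernel $k'_v$ that may also depend on $T_v$ and on $\{T_w:s(w)=v\}$. Keep $f_Y$ unchanged.

Suppose that averaging $k'_v$ over $T_v$ alone always gives $k_v$. Then the law of $V$ is unchanged, with or without interventions.

*Proof.* Given all shared latent variables, the law of $V$ is the product of the kernels of the vertices not intervened on. Average out the keys in order of increasing tree distance from $Y$.

The key $T_v$ can occur only in the factors of $v$ and $s(v)$. When we reach $T_v$, the factor of $s(v)$ contains no keys: it is the kernel of $Y$, or it was removed by the intervention, or it has already been averaged to $k_{s(v)}$. So averaging over $T_v$ replaces $k'_v$, if present, by $k_v$. ∎

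**Lemma 3 (Union Bound).** Let $Y\in K$, $K\cap A=\emptyset$ and $Z=\mathrm{pa}(K)\setminus K$. Then

$$Q_a(B)\le\sum_{z\sim a}\Pr(Y(z)\in B).$$

*Proof.* The intervention $a$ leaves the equations of $K$ intact. So $Y(a)=Y(z)$ on the event $\{Z(a)=z\}$, and this event is empty unless $z\sim a$. ∎

### Proof of Prop. 1

By consistency, $\Pr(X(a)=x)\ge P(a,x)$. Hence $Q_{a,x}\le\gamma P_Y$. The density $\lambda=dQ_{a,x}/dP_Y$ lies in $[0,\gamma]$ and has mean one. By convexity,

$$f(\lambda)\le\frac{\lambda}{\gamma}f(\gamma)+\Big(1-\frac{\lambda}{\gamma}\Big)f(0),$$

and integration gives $B_f(1/\gamma)$.

Among such densities, $\mathbb E[\lambda Y]$ is largest when the weight $\gamma$ is placed on the upper tail of probability $1/\gamma$. It is smallest when that weight is placed on the lower tail. ∎

### Proof of Thm. 1

**Part I.** Let $V=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_\ell=K_{\rm out}$ be the sets produced when computing $K_{\rm out}$. We show by induction that, for every value $t$ of $V\setminus S_j$,

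$$\Pr(Y(t)\in B)\le p_{\min}^{-j}P_Y(B).\tag{1}$$

The case $j=0$ is trivial. Put $R=S_j\setminus S_{j+1}$, and let $r$ be a value of $R$. If $S_{j+1}$ is the set of ancestors of $Y$ in $G[S_j]$, then $Y(t,r)=Y(t)$ and the step is immediate.

Otherwise $S_{j+1}$ is the bidirected component of $Y$ in $G[S_j]$. Let $S=S_{j+1}\setminus\{Y\}$. For each value $s$ of $S$,

$$\{R(t)=r,\ S(t)=s,\ Y(t)\in B\}=\{R(t,s)=r\}\cap\{S(t,r)=s,\ Y(t,r)\in B\}.$$

Both sides say that the equations of $R\cup S$ hold at $(t,r,s)$ and that $f_Y$ takes a value in $B$ there.

The two events on the right depend on $U_R$ and $U_{S_{j+1}}$ respectively, so they are independent. The first contains $\{V^\circ=(t,r,s)\}$ and thus has probability at least $p_{\min}$. Summing over $s$ gives

$$\Pr(Y(t)\in B)\ge p_{\min}\Pr(Y(t,r)\in B),$$

which proves (1).

At $j=\ell$, we have $Y(t)=Y(z)$ whenever $t$ extends $z$. Lemma 3 now gives the stated bound. Since $p_{\min}$ is continuous in TV, $P$ is certifiable.

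**Part II(a).** Apply Prop. 2(i), proved below. Split each state space into two nonempty label classes. Let each variable in $V^\circ$ independently choose a fair label and then a uniform value with that label. Let $Y$ be an independent standard normal variable.

**Part II(b).** We use Thm. 2, also proved below. The argument needs only $A\cap K_{\rm in}=\emptyset$. Put

$$Z=\mathrm{pa}(K_{\rm in})\setminus K_{\rm in},\qquad S=\mathrm{sib}(K_{\rm in})\setminus K_{\rm in}.$$

These sets are disjoint by the definition of $K_{\rm in}$. Let $I_0$ be the set of randomized vertices in $Z\setminus A$.

Add a set $I_1$ of instruments, one for each vertex of $Z\setminus(A\cup I_0)$. Add a set $J$ of instruments, one for each vertex of $S\setminus\mathrm{sib}(Y)$. Each instrument has the state space of its child. With $V$ still denoting the original vertices, put

$$K=K_{\rm in}\cup J,\qquad H=V\setminus(K_{\rm in}\cup S\cup I_0),\qquad I=I_0\cup I_1 .$$

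This is a screen with $\mathrm{pa}(K)\setminus K=Z$ and $C\subseteq(K_{\rm in}\cup S)\setminus\{Y\}$.

Define an SCM as follows.

- The vertices of $I\cup J\cup(K_{\rm in}\setminus\{Y\})$ are independent and uniform.
- Every vertex that received an instrument copies it.
- Every vertex of $S\cap\mathrm{sib}(Y)$ copies a uniform latent variable that it shares with $Y$.
- The remaining vertices of $H$ are constant, and agree with $a$ on $A$.
- $Y$ is an integer that encodes the latent variables it shares with $S\cap\mathrm{sib}(Y)$.

Fix $z\sim a$, and let $i_z$ be the value of $I$ that makes $Z=z$. Given $I=i_z$, the vector $H$ equals a constant $h_z$, and $C$ is uniform on $\mathcal X_C$.

Moreover, $C$ is a function of $K$. Extend this function to all real outcomes by rounding $Y$ to the nearest code, and let $\Lambda_{z,c}$ be its level sets. Every probability in the definition of $\tau_z$ then equals $1/|\mathcal X_C|$, so $\tau_z=1$.

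Now resample each finite-valued variable uniformly with probability $\eta$, and add $\mathcal N(0,\eta^2)$ noise to $Y$. This SCM is noisy, and its outcome has support $\mathbb R$. As $\eta\to0$, each $\tau_z\to1$. For small $\eta$, Thm. 2 shows that its law is certifiable.

**Part III.** Run the procedure for $K_{\rm in}$ until it first adds a treatment. This gives vertices $v_0=Y,v_1,\dots,v_\ell$, of which only $v_\ell$ lies in $A$. For each $i\ge1$ there are indices $c(i),s(i)<i$ with

$$v_i\to v_{c(i)},\qquad v_i\leftrightarrow v_{s(i)} .$$

The bidirected edges listed here form a tree, so Lemma 2 applies to it.

Fix a noisy SCM with kernels at least $2\epsilon>0$. Fix a value $d$ of $V^\circ$ extending $(a,x)$. Let $d_i$ be its coordinate at $v_i$, and choose $d_i'\ne d_i$.

*Construction.* The key $T_i$ takes the values $+,-,0$ with probabilities $\epsilon,\epsilon,1-2\epsilon$. For $0\le i<\ell$, define

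$$\chi_i=\mathbf 1\big\{v_j=d_j\text{ whenever }c(j)=i,\ \text{ and }\ T_j=+\text{ whenever }s(j)=i\big\}.$$

Set $\chi_\ell=0$. Each $\chi_i$ depends only on inputs of $v_i$. For $i\geq 1$, the new mechanism of $v_i$ is:

- If $T_i=+$, output $d_i$ when $\chi_i=1$ and $d_i'$ otherwise.
- If $T_i=-$, output $d_i'$ when $\chi_i=1$ and $d_i$ otherwise.
- If $T_i=0$, draw from $(k_{v_i}-\epsilon\delta_{d_i}-\epsilon\delta_{d_i'})/(1-2\epsilon)$, where $\delta$ denotes a point mass.

Averaging over $T_i$ gives $k_{v_i}$ for either value of $\chi_i$. By Lemma 2, the observational law is unchanged. We claim that $E=\{\chi_0=1\}$ is an alarm.

*Without intervention.* Suppose $\chi_j=1$ for all $j<i$, where $1\le i\le \ell$. Then $\chi_{c(i)}=1$ gives $v_i=d_i$, and $\chi_{s(i)}=1$ gives $T_i=+$. The mechanism of $v_i$ then implies $\chi_i=1$. By induction, $\chi_0=1$ would imply $\chi_\ell=1$, which is false. So $E$ has probability zero.

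*Under $\mathrm{do}(a)$.* Condition on all keys being $+$, and visit $V^\circ$ in topological order. Suppose all earlier vertices agree with $d$.

- A treated vertex agrees with $d$ by intervention.
- A vertex $v_i$ with $1\le i<\ell$ has $\chi_i=1$, so it outputs $d_i$.
- Any other vertex agrees with $d$ with probability at least $2\epsilon$.

So with positive probability all keys are $+$ and $V^\circ=d$. On this event, $E$ occurs and $X=x$. Lemma 1 gives $\Theta_{a,x}(P)=\mathbb R$.

Lemma 1 also gives an SCM with law $P$ and $Q_a\not\ll P_Y$. Since laws of noisy SCMs are dense, no law is certifiable.

Finally, the argument that $E$ is null uses only the mechanisms of $v_1,\dots,v_\ell$. Together with Lemma 2, this shows that the modified models also preserve every experiment on variables outside $K_{\rm in}$. ∎

### Proof of Cors. T1.1 and T1.2

Cor. T1.1 follows from Thm. 1 and Prop. 1.

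For Cor. T1.2, a parent of $Y$ that is also a sibling is not randomized. It is therefore treated, and Part III applies. If there is no such parent, then $K_{\rm in}=\{Y\}$. The construction in Part II(b) then has $I_1=J=\emptyset$, so it gives a certifiable law of $G$ itself. ∎

### Proof of Prop. 2

Let $F=K_{\rm out}$. Choose a bidirected spanning tree of $F$, and define $s(v)$ as in Lemma 2. For each $v\in F\setminus\{Y\}$, choose a child $c(v)\in F$.

Let the keys $T_v$ be uniform on $\mathbb Z_q$, and put $T_Y=0$. Every $v\in F$ can compute from its inputs

$$\Sigma_v=T_v-\sum_{w:\,s(w)=v}T_w+\sum_{w:\,c(w)=v}b_w(w)\pmod q .$$

When we sum over $F$, the keys cancel and each label appears once. Hence

$$\Sigma_Y=\sum_{v\in F\setminus\{Y\}}\big(b_v(v)-\Sigma_v\big)\pmod q.\tag{2}$$

*Construction.* Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Each $v\in F\setminus\{Y\}$ draws $\xi$ uniformly from $[\Sigma_v/q,(\Sigma_v+1)/q)$. It takes as its label the $\xi$-quantile of the label law under $k_v$. It then draws its value from $k_v$ conditioned on that label.

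Averaging over $T_v$ makes $\xi$ uniform on $[0,1)$ and recovers $k_v$. By Lemma 2, the observational law is unchanged.

In case (i), the label equals $\Sigma_v$ almost surely. In case (ii), every value of the label's distribution function differs from the uniform one by less than $1/(2q)$. So the label differs from $\Sigma_v$ by at most one, and equals $\Sigma_v$ with positive probability.

*Without intervention.* Let $E=\{\Sigma_Y=q/2\}$. In case (i), (2) gives $\Sigma_Y=0$. In case (ii), $\Sigma_Y$ is congruent to an integer of absolute value at most $|F|-1<q/2$. So $E$ is null in both cases.

*Under $\mathrm{do}(a)$.* Fix $v^*\in A\cap F$ and a value $d$ of $V^\circ$ extending $(a,x)$. Evaluate the labels at $d$, and consider the following equations in the keys:

$$\Sigma_Y=q/2,\qquad\Sigma_v=b_v(d_v)\quad\text{for }v\in F\setminus\{Y,v^*\}.$$

They have a solution. Root the tree at $v^*$ and work inward from the leaves. Each equation then determines the key on the edge toward $v^*$, whose coefficient is $\pm1$.

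Condition on these keys and on the original shared latent variables. Each untreated vertex of $V^\circ$ agrees with $d$ with positive probability whenever its parents do. So $E\cap\{V^\circ=d\}$ has positive probability, and Lemma 1 applies. ∎

### Proof of Thm. 2

Fix $z$, and drop it from the subscripts of $i$, $h$ and $\Lambda$. For $c\in\mathcal X_C$, put

$$E_c=\{H(i,c)=h\},\qquad p_c=P(H=h,\ C=c,\ K\in\Lambda_c\mid I=i).$$

The events $E_c$ depend only on $U_H$, and the vector $K(z)$ depends only on $U_K$. By the definition of a screen, $U_H$, $U_K$ and $I$ are independent.

On $\{I=i,H=h,C=c\}$, consistency gives both $E_c$ and $K=K(z)$. Therefore

$$p_c\le\Pr(E_c)\,\Pr(K(z)\in\Lambda_c).$$

The sets $\Lambda_c$ form a partition, so Cauchy–Schwarz gives $\big(\sum_c\sqrt{p_c}\big)^2\le\sum_c\Pr(E_c)$. For $E^*=\bigcap_cE_c$, the union bound yields

$$\Pr(E^*)\ge\sum_c\Pr(E_c)-(|\mathcal X_C|-1)\ge\tau_z .$$

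On $E^*\cap\{I=i\}$, we have $H=h$ whichever value $C$ takes. Hence $Z=z$ and $Y=Y(z)$ on this event. By independence,

$$P(H=h,\ Y\in B\mid I=i)\ge\Pr(E^*)\Pr(Y(z)\in B)\ge\tau_z\Pr(Y(z)\in B).$$

Lemma 3 gives the first inequality of the theorem. The second holds because the events $\{I=i_z,H=h_z\}$ are disjoint for distinct $z$.

The quantities $p_{\min}$, $\tau_z$ and $P(I=i_z)$ are positive at $P$ and continuous there in TV. So $P$ is certifiable. ∎

### Proof of Thm. 3

**Case 1.** Fix an SCM with law $P$, a quantizer $\rho$, and $\epsilon\in(0,1)$. Put $\Gamma=(N/\epsilon)^\kappa$. We prove

$$Q_a\not\le\Gamma P_Y\quad\Longrightarrow\quad\Delta_\rho(P)\le\kappa N\epsilon.\tag{3}$$

Letting $\epsilon\uparrow\Delta_\rho(P)/(\kappa N)$ then gives the stated bound. Since $\Delta_\rho$ is 1-Lipschitz in TV, certifiability follows.

*Step 1: a large conditional ratio.* Merge latent variables that have the same children, so that there is one per clique. For a value $u$ of $U_Y$, let $g(\pi\mid u)$ be the probability that $\mathrm{pa}(Y)=\pi$ when $u$ is substituted into the structural equations. Define $g_a(\pi\mid u)$ in the same way under $\mathrm{do}(a)$.

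If $g_a\le\Gamma g$ everywhere, integration gives $Q_a\le\Gamma P_Y$. So the hypothesis of (3) provides $(\pi^*,u^*)$ with

$$g_a^*\triangleq g_a(\pi^*\mid u^*)\;>\;\Gamma g^*,\qquad g^*\triangleq g(\pi^*\mid u^*).$$

*Step 2: finite latent variables.* Replace $f_Y$ by $\rho\circ f_Y$. The vector $(P^\rho,g^*,g_a^*)$ has $N-1$ coordinates. By Fubini's theorem, it is the mean of a bounded function of any one latent variable. For a component of $U_Y$, the last two coordinates of this function are constant.

The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, we may therefore give that latent variable at most $N$ atoms without changing the vector. Do this for each latent variable in turn, and call the resulting weights $\theta_j$.

*Step 3: rounding.* Let $u'$ range over configurations of the latent variables outside $U_Y$, with weights $\prod_j\theta_j(u'_j)$. Then $g_a^*$ is a sum of at most $N^\kappa$ such weights. Let $u^\circ$ give the largest term $\omega$ of this sum. Then $\omega>0$, and

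$$g^*<\frac{g_a^*}{\Gamma}\le\frac{N^\kappa\omega}{\Gamma}=\epsilon^\kappa\omega.\tag{4}$$

For each latent variable $j$ outside $U_Y$, delete every atom other than $u^\circ_j$ whose weight is below $\epsilon$. Move the deleted mass to $u_j^\circ$.

Each surviving atom had original weight at least $\epsilon\,\theta_j(u^\circ_j)$. So each surviving configuration had original weight at least $\epsilon^\kappa\omega$. By (4), no surviving configuration, combined with $u^*$, produces $\pi^*$ without intervention. The configuration $u^\circ$ survives and does produce $\pi^*$ under $\mathrm{do}(a)$.

*Step 4: the alarm.* Mix the law of each component of $U_Y$ with the point mass at its coordinate of $u^*$, using weight $\epsilon$. Now $\{\mathrm{pa}(Y)=\pi^*,\,U_Y=u^*\}$ is an alarm, and every latent variable has at most $N+1$ states.

Steps 3 and 4 move each of the $\kappa$ latent laws by at most $N\epsilon$ in TV. The new observational law therefore lies in $\mathcal A_\rho$ and is within $\kappa N\epsilon$ of $P^\rho$. This proves (3).

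**Case 2.** Let $\rho$ be a quantizer whose cells all have positive $P_Y$-probability. For a law $p$ of $(V^\circ,\rho(Y))$, define its *lift* by drawing $(d,l)\sim p$ and then drawing $Y$ from $P_Y(\cdot\mid\rho(Y)=l)$. Lifting preserves TV distances.

With $\phi_d(Y)=P(V^\circ=d\mid Y)$, the distance from $P$ to the lift of $P^\rho$ is

$$\frac12\sum_d\mathbb E\,\Big|\phi_d(Y)-\mathbb E[\phi_d(Y)\mid\rho(Y)]\Big| .$$

This expression tends to zero along refining dyadic quantizers, by martingale convergence. Merging a null cell with a neighbor does not change it. Choose $\rho$ that makes it less than $\delta/2$.

Since $\Delta_\rho(P)=0$, there is $p\in\mathcal A_\rho$ with

$$\mathrm{TV}(p,P^\rho)<\frac\delta2\min_lP(\rho(Y)=l).$$

Let $P'$ be the lift of $p$. Then $\mathrm{TV}(P,P')<\delta$ and $P'_Y\le(1+\delta)P_Y$.

Take an SCM with an alarm that induces $p$, and carry out the lift using private noise at $Y$. This SCM induces $P'$ and keeps the alarm. Its outcome is drawn from one of finitely many integrable laws, so Lemma 1 gives $\Theta_a(P')=\mathbb R$.

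Lemma 1 also gives an SCM inducing $P'$ with $Q'_a\not\ll P'_Y$. As $\delta$ is arbitrary, $P$ is not certifiable. ∎

### Proof of Cor. T3.1

**Part 1.** Enumerate the quantizers as $\rho_1,\rho_2,\dots$, with constants $N_1,N_2,\dots$. Let $\widehat P$ be the empirical law. By Cauchy–Schwarz, $\mathbb E\,\mathrm{TV}(\widehat P^{\rho_k},P^{\rho_k})\le\sqrt{N_k/n}$. Define

$$\widehat\Delta_k=\Big(\Delta_{\rho_k}(\widehat P)-2^k\alpha^{-1}\sqrt{N_k/n}\Big)_+,\qquad\widehat\Gamma=\inf_k\Big(\frac{\kappa N_k^2}{\widehat\Delta_k}\Big)^\kappa,$$

where division by zero gives $+\infty$.

By Markov's inequality and a union bound, with probability at least $1-\alpha$ we have $\widehat\Delta_k\le\Delta_{\rho_k}(P)$ for all $k$. On this event, Thm. 3 gives $Q_a\le\widehat\Gamma P_Y$ whenever $\widehat\Gamma<\infty$, and hence $|\mathbb E_{Q_a}[Y]|\le\sigma\widehat\Gamma^{1/2}$. The interval $[-\sigma\widehat\Gamma^{1/2},\,\sigma\widehat\Gamma^{1/2}]$ is therefore honest.

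At a certifiable law, Thm. 3 gives some $k$ with $\Delta_{\rho_k}(P)>0$, and $\widehat\Delta_k$ converges to this value in probability. So $\widehat\Gamma$ is below a fixed constant with probability tending to one.

**Part 2.** Fix $t\in\mathbb R$. For small $\delta>0$, Thm. 3 gives an SCM with causal mean $t$ whose law $P'$ satisfies

$$\mathrm{TV}(P,P')<\delta,\qquad \mathbb E_{P'}[Y^2]\le(1+\delta)\,\mathbb E_P[Y^2]\le\sigma^2 .$$

An honest interval contains $t$ with probability at least $1-\alpha$ under $P'$, and hence with probability at least $1-\alpha-n\delta$ under $P$. Let $\delta\to0$. Integrating over $t$ shows that the expected length is infinite. ∎
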